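# THE EXACT WORST-CASE RATE OF THE BFGS AND DFP ALGORITHMS FOR COMPUTING STATIONARY POINTS

Claude

*Autonomous unpublished manuscript*

## Abstract

The derivative in Eaves's algorithm for stationary points is replaced by a BFGS or DFP approximation, and full steps are taken. The derivative is assumed to be symmetric, positive definite and Lipschitz continuous at the solution. The worst relative error after $k$ steps, over all convex polyhedra, is shown to be $((2\Phi+o(1))/k)^k$ for affine functions, and the same constant $2\Phi$ is approached for nonlinear functions as the starting point nears the solution. Here $\Phi$ is the sum of all but the smallest of the numbers $|\ln\beta_i|$ for BFGS, or $|\beta_i-1|$ for DFP, where the $\beta_i$ are the eigenvalues of the initial matrix relative to the derivative. The extremal polyhedra depend on $k$. On a fixed cone in $R^4$, both algorithms have R-order one for an open set of initial data.

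## 1. Introduction

Let $X$ be a convex set of points $(u,v)$ in $R^{\ell+m}$, and let $V$ be its projection to $R^m$. Let $e\in R^\ell$, and let $f$ be a $C^1$ map from a neighborhood of $V$ to $R^m$. Following Eaves [4], we call $(u_*,v_*)\in X$ a stationary point of $(X,e,f)$ if

$$e\cdot(u-u_*)+f(v_*)\cdot(v-v_*)\ge0\qquad\text{for all }(u,v)\in X,$$

and we call $X$ a cell if it is a polyhedron.

Eaves computes $v_*$ by repeatedly linearizing $f$. He proves quadratic convergence, with no regularity condition on the cell, by exhibiting the iteration as a mixing of Newton methods, one for each face. He also suggests that the algorithm could be improved by approximating $f'$, as in the variable metric methods of Han [7] and others. We determine how much speed this costs in the worst case.

Start from $v_0\in V$ and a symmetric positive definite (p.d.) matrix $B_0$. At step $k$, let $(u_{k+1},v_{k+1})$ solve the program

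$$\begin{aligned}\text{minimize:}\quad&e\cdot u+f(v_k)\cdot v+\tfrac12(v-v_k)\cdot B_k(v-v_k)\\ \text{subject to:}\quad&(u,v)\in X.\end{aligned}\tag{1}$$

Put $s_k=v_{k+1}-v_k$ and $y_k=f(v_{k+1})-f(v_k)$. Stop if $s_k=0$. Otherwise, omitting the index $k$, let $B_{k+1}$ be

$$B-\frac{Bss^TB}{s\cdot Bs}+\frac{yy^T}{y\cdot s}\quad\text{(BFGS)},\qquad \Big(I-\frac{ys^T}{y\cdot s}\Big)B\Big(I-\frac{sy^T}{y\cdot s}\Big)+\frac{yy^T}{y\cdot s}\quad\text{(DFP)}.$$

We assume throughout that a stationary point exists and that $M=f'(v_*)$ is symmetric and p.d. Symmetry is not assumed in [4], and we need it only at $v_*$. Both algorithms commute with affine changes of the variable $v$, so we use coordinates in which $v_*=0$ and $M=I$. Norms are Euclidean and spectral in these coordinates. Our remaining assumption is

$$\|f'(v)-I\|\le L\|v\|\qquad\text{for all }v\in V.\tag{2}$$

Let $\beta_1,\dots,\beta_m$ be the eigenvalues of $B_0$, which are those of $M^{-1}B_0$ in the original coordinates. Define

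$$\psi(\beta)=\begin{cases}\ln\beta&\text{for BFGS,}\\ \beta-1&\text{for DFP,}\end{cases}\qquad\Phi=\sum_i|\psi(\beta_i)|-\min_i|\psi(\beta_i)|.$$

Let $r_k=\|v_{k+1}\|/\|v_k\|$. Once a run reaches $0$, later iterates and ratios are taken to be zero. For fixed $B_0$, $L\ge0$ and $\rho>0$, let $W_k$ be the supremum of $\|v_k\|/\|v_0\|$ over all the above problems on cells and all starts with $0<\|v_0\|\le\rho$.

**Theorem 1:** There are $c,C>0$, depending only on $m$ and $B_0$, such that the following hold when $L\rho\le c$.

(a) On every cell, each run with $\|v_0\|\le\rho$ is well defined and has $\sum r_k\le C$. Hence $W_k\le(C/k)^k$.

(b) We have
$$2\Phi\le\liminf_{k\to\infty}kW_k^{1/k}\le\limsup_{k\to\infty}kW_k^{1/k}\le2\Phi+CL\rho.$$

The upper bounds extend to every convex $X$ on which the programs (1) have solutions. The lower bound uses $\ell=1$, $f(v)=v$, and for each $k$ a cell with at most $k+2$ facets.

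For example, if $f$ is affine and $B_0=\kappa M$ with $\kappa>1$, then $kW_k^{1/k}$ tends to $2(m-1)\ln\kappa$ for BFGS and to $2(m-1)(\kappa-1)$ for DFP.

If $X$ need not be a cell, the summability in (a) is sharp along a single run.

**Theorem 2:** Let $\Phi>0$, and let $a_k\ge0$ be any summable sequence. There is a closed convex $X\subset R^{1+m}$ on which, with $e=1$ and $f(v)=v$, some run from $B_0$ has $r_k\ge a_k$ for all large $k$.

On a single cell, every order of convergence above one can be lost.

**Theorem 3:** Let $\ell=0$, $m=4$ and $0<\mu<1$. There is a simplicial cone $X$ with the following property. For either update, and every $f$ satisfying (2) and $f(0)=0$, there is an open set of pairs $(v_0,B_0)$, with $(0,I)$ in its closure, on which $\|v_k\|=\mu^{k^2+O(k)}$. In particular, the R-order is one.

We do not determine the slowest asymptotic rate on one fixed cell. It lies between the rates of Theorems 1 and 3.

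Let us compare these results with earlier work. Local superlinear convergence without constraints is proved by Broyden, Dennis and Moré [2]. Extensions to constrained, variational and composite problems are given by Han [7], Josephy [9], Bonnans [1], and Lee, Sun and Saunders [10].

The closest explicit rates known to us concern unconstrained minimization. Jin and Mokhtari [8] obtain $(1/k)^{k/2}$. For condition number $\kappa$, Rodomanov and Nesterov [13] obtain bounds of the form $(m\ln\kappa/k)^{k/2}$ for BFGS and $(m\kappa\ln\kappa/k)^{k/2}$ for DFP. Theorem 1 doubles the exponent, admits arbitrary convex constraints, and shows that in this generality neither the exponent nor the constant can be improved. Our sharp constant is asymptotic in $k$, whereas those bounds are explicit for each $k$. Our lower bounds do not apply to unconstrained problems.

Liu, Li and Wen [11] show that BFGS with exact line searches can have Q-order one. That statement concerns a subsequence of steps, while our lower bounds concern the accumulated error. Powell [12] found, on quadratics in two variables, that DFP corrects a large eigenvalue much more slowly than BFGS. The two values of $\Phi$ give an exact form of this contrast.

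Three ingredients are borrowed. The trace and the logarithm of the determinant are standard potentials; see Byrd and Nocedal [3] and also [13]. The monotone movement of eigenvalues under the updates goes back to Fletcher [5]. Building a convex function from prescribed subgradients is the interpolation device used by Taylor, Hendrickx and Glineur [14].

## 2. The Updates

Write $U(B,p)$ for the updated matrix when $y=s$ is a multiple of the unit vector $p$. Then $U(B,p)p=p$. With $E=B-I$ and $Q=I-pp^T$,

$$U(B,p)-I=QEQ\quad\text{(DFP)},\qquad U(B,p)-I=QEQ-\frac{(QEp)(QEp)^T}{p\cdot Bp}\quad\text{(BFGS)}.\tag{3}$$

For BFGS we also have $U(B,p)^{-1}=QB^{-1}Q+pp^T$.

Let $\Psi(B)$ be the sum of $\psi$ over the eigenvalues of $B$. The trace formula for DFP and the determinant formula for BFGS both read

$$\Psi(U(B,p))=\Psi(B)-\psi(p\cdot Bp).\tag{4}$$

We write $A\succeq B$ if $A-B$ is positive semidefinite, and $\|x\|_D=(x\cdot Dx)^{1/2}$ for $D\succeq0$. Put $\sigma_B(x)=p\cdot x$ for DFP and $\sigma_B(x)=p\cdot Bx/(p\cdot Bp)$ for BFGS.

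**Lemma 1:** If $A\succeq B$ are p.d., then for every $x$
$$x\cdot\big(U(A,p)-U(B,p)\big)x\ge\|x-\sigma_A(x)p\|_{A-B}^2.$$

*Proof:* For both updates,
$$x\cdot U(B,p)x=\|x-\sigma_B(x)p\|_B^2+(p\cdot x)^2.$$
This gives equality for DFP. For BFGS, $\sigma_B(x)$ minimizes $\|x-\sigma p\|_B$ over $\sigma$, so replacing it by $\sigma_A(x)$ can only increase the right side of the last identity. ⊠

Thus $U$ is monotone in $B$. Since $U(aI,p)=aQ+pp^T$, it preserves any bounds $aI\preceq B\preceq bI$ with $0<a\le1\le b$.

**Lemma 2:** For every $p$, the sum of $|\psi|$ over the eigenvalues of $U(B_0,p)$ is at most $\Phi$.

*Proof:* The eigenvector $p$ contributes zero. On $p^\perp$ the matrix is the compression of $B_0$, or the inverse of the compression of $B_0^{-1}$. Its eigenvalues $\gamma_i$ there interlace those of $B_0$: in increasing order, $\beta_i\le\gamma_i\le\beta_{i+1}$. Match $\gamma_i$ with $\beta_i$ if $\gamma_i\le1$, and with $\beta_{i+1}$ otherwise. This uses $m-1$ distinct indices and never decreases $|\psi|$. ⊠

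The next lemma describes the steps that will prove extremal.

**Lemma 3:** Let $p,b$ be orthonormal with $Bp=p$ and $Bb=\beta b$. Put
$$p'=p\cos\varphi+b\sin\varphi,\qquad b'=b\cos\varphi-p\sin\varphi.$$
Then $(B-I)p'=(\beta-1)\sin\varphi\;b$. The matrix $U(B,p')$ fixes $p'$, agrees with $B$ on $\{p,b\}^\perp$, and has the eigenvector $b'$ with an eigenvalue $\beta'$ given by
$$\psi(\beta')=\psi(\beta)-\psi\big(1+(\beta-1)\sin^2\varphi\big).$$

*Proof:* The vectors $p'$ and $Bp'$ lie in the plane of $p$ and $b$, so the update acts only in that plane. The result is symmetric and fixes $p'$, so $b'$ is an eigenvector. Now apply (4). ⊠

## 3. Summability of the Ratios

Fix $\kappa\ge1$ with $\kappa^{-1}I\preceq B_0\preceq\kappa I$. Let $\mathcal B$ be the set of symmetric matrices between $(2\kappa)^{-1}I$ and $2\kappa I$. In this section $C$ denotes constants depending only on $m$ and $\kappa$. Put

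$$E_k=B_k-I,\qquad p_k=-s_k/\|s_k\|,\qquad\omega_k=L\|v_k\|,\qquad\varepsilon_k=\|B_{k+1}-U(B_k,p_k)\|.$$

By stationarity, $e\cdot u\ge e\cdot u_*-f(0)\cdot v$ on $X$. Hence (1) is bounded below when $B_k$ is p.d. A quadratic function that is bounded below on a nonempty polyhedron attains its minimum there [6], so on a cell (1) has a solution. Its $v$-part is unique by strict convexity.

**Lemma 4:** Let $B_k\in\mathcal B$ and $v_k\ne0$. Then

$$\|v_{k+1}\|^2\le-v_{k+1}\cdot E_ks_k+\omega_k\|v_k\|\,\|v_{k+1}\|,\tag{5}$$

and $r_k\le2\kappa(\|E_k\|+\omega_k)$. If $\omega_k$ is below a positive constant depending only on $m$ and $\kappa$, then $B_{k+1}$ is defined and $\varepsilon_k\le C\omega_k$.

*Proof:* Test the optimality condition of (1) at the stationary point, test stationarity at $(u_{k+1},v_{k+1})$, and add. The terms in $e$ cancel, leaving
$$v_{k+1}\cdot\big(f(v_k)-f(0)+B_ks_k\big)\le0.$$
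By (2), $\|f(v_k)-f(0)-v_k\|\le\omega_k\|v_k\|$, which gives (5). Rearranging (5),
$$v_{k+1}\cdot B_kv_{k+1}\le v_{k+1}\cdot E_kv_k+\omega_k\|v_k\|\,\|v_{k+1}\|,$$
and this bounds $r_k$.

If $\omega_k<1$, then (5) excludes $s_k=0$, and (2) gives $\|y_k-s_k\|\le C\omega_k\|s_k\|$. Both updates are homogeneous of degree zero in $(s,y)$. They are smooth near the compact set where $B\in\mathcal B$, $y=s$ and $\|s\|=1$. The last assertion follows. ⊠

Choose $c_0\le1/4$ so small that $\omega_0+\dots+\omega_n\le c_0$ implies, through Lemma 4, that $\varepsilon_0+\dots+\varepsilon_n\le1/(2\kappa)$. By induction and the remark after Lemma 1, the matrices $B_0,\dots,B_{n+1}$ then remain in $\mathcal B$.

The matrix $E_k$ may be indefinite, so we introduce a majorant. Obtain $A_1$ from $B_1$ by raising every eigenvalue below $1$ to $1$. For $k\ge1$ put

$$A_{k+1}=U(A_k,p_k)+\varepsilon_kI,\qquad D_k=(A_k-I)+(A_k-B_k),\qquad t_k=\|p_k\|_{D_k}.$$

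Lemma 1 gives $A_k\succeq I$ and $A_k\succeq B_k$, and also $A_k\in\mathcal B$ for $k\le n+1$. In particular $t_k\le C$.

**Lemma 5:** Suppose that $v_0,\dots,v_n\ne0$ and $\omega_0+\dots+\omega_n\le c_0$. Then

$$\sum_{k=1}^n\frac{t_k^2}{1+t_k^2}\le\Phi+C\sum_{k=0}^n\omega_k.\tag{6}$$

For $1\le k\le n$ and every unit vector $x$,

$$\|E_kp_k\|\le Ct_k,\qquad|x\cdot E_kp_k|\le t_k\big(\|x\|_{D_{k+1}}+t_k+Ct_k^2\big).\tag{7}$$

*Proof:* The potential $P_k=2\Psi(A_k)-\Psi(B_k)$ is nonnegative. Its first value $P_1$ is the sum of $|\psi|$ over the eigenvalues of $B_1$, so $P_1\le\Phi+C\varepsilon_0$ by Lemma 2.

Let $a=p_k\cdot A_kp_k$ and $b=p_k\cdot B_kp_k$. Then $a\ge\max(1,b)$ and $t_k^2=(a-1)+(a-b)$. Since $\psi'\ge1/a$ on $(0,a]$,
$$2\psi(a)-\psi(b)\ge\frac{t_k^2}{a}\ge\frac{t_k^2}{1+t_k^2}.$$
The function $\Psi$ is Lipschitz on $\mathcal B$, so (4) yields
$$P_{k+1}\le P_k-\frac{t_k^2}{1+t_k^2}+C\varepsilon_k.$$
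Summation gives (6).

Next, $E_k=(A_k-I)-(A_k-B_k)$ is the difference of the two semidefinite matrices whose sum is $D_k$. The Cauchy–Schwarz inequality therefore gives
$$|x\cdot E_kp_k|\le t_k\|x\|_{D_k},$$
and the first part of (7) follows.

For the second part, note that $D_{k+1}\succeq2U(A_k,p_k)-U(B_k,p_k)-I$. Apply Lemma 1 to the pairs $(A_k,I)$ and $(A_k,B_k)$ and add. With $\sigma=\sigma_{A_k}(x)$, we get
$$\|x\|_{D_{k+1}}\ge\|x-\sigma p_k\|_{D_k}\ge\|x\|_{D_k}-|\sigma|t_k.$$
Finally, $|\sigma|\le1+\|(A_k-I)p_k\|\le1+Ct_k$. ⊠

**Lemma 6:** There is a $c>0$, depending only on $m$ and $\kappa$, such that if $L\|v_0\|\le c$, then the run is well defined, $\sum\omega_k\le c_0$, and $\|v_k\|\le C2^{-k}\|v_0\|$.

*Proof:* Assume the hypothesis of Lemma 5 for some $n$. Then $\sum_{k=1}^nt_k^2\le C$ by (6), and $r_k\le C$ for $k\le n$ by Lemma 4. From (5) and (7),

$$r_k\le Ct_k+\omega_k\qquad(1\le k\le n).\tag{8}$$

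So the number of $k\le n$ with $r_k>1/2$ is bounded independently of $n$. It follows that $\|v_k\|\le C2^{-k}\|v_0\|$ for $k\le n+1$, with $C$ independent of $n$. Hence $\omega_0+\dots+\omega_{n+1}\le2CL\|v_0\|$. For small $c$ this is at most $c_0$, and the induction continues unless the run reaches $0$. ⊠

Inequality (8) is the customary kind of estimate, and it leads to the exponent $k/2$. However, (5) involves only the component of $E_kp_k$ along $v_{k+1}$, which is nearly the direction of the next step. By (7), that component is of second order. We set $t_k=0$ after termination.

**Lemma 7:** If $L\|v_0\|\le c$, then $\sum r_k\le C$, and for $k\ge1$

$$r_k\le t_k^2+t_kt_{k+1}+Ct_k\big(t_k^2+t_{k+1}^2+t_{k+2}^2\big)+C\omega_k.\tag{9}$$

*Proof:* We may suppose $v_{k+1}\ne0$. The unit vector along $v_{k+1}$ is within $2r_{k+1}$ of $p_{k+1}$, and $\|s_k\|\le(1+r_k)\|v_k\|$. Thus (5), together with (7) for $x=p_{k+1}$, gives

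$$r_k\le(1+r_k)\,t_k\big(t_{k+1}+t_k+Ct_k^2+Cr_{k+1}\big)+\omega_k.\tag{10}$$

All $r_j$ and $t_j$ are bounded by $C$, and $\omega_{k+1}\le C\omega_k$. Inserting (8) for $r_{k+1}$ yields
$$r_k\le C(t_k^2+t_{k+1}^2+\omega_k).$$
By (6) and Lemma 6, $\sum r_k\le C$. Inserting this improved bound for $r_k$ and $r_{k+1}$ on the right of (10) gives (9). ⊠

## 4. Sets with Prescribed Steps

In this section $f(v)=v$, $\ell=1$, $e=1$ and $X=\{(u,v):u\ge h(v)\}$, where $h$ is finite and convex with $h\ge h(0)=0$. The origin is then stationary, and $y_k=s_k$. Program (1) yields $v_{k+1}$ precisely when

$$\nu_{k+1}:=-E_ks_k-v_{k+1}\quad\text{is a subgradient of }h\text{ at }v_{k+1}.\tag{11}$$

We show that $h$ can be chosen to dictate the directions of the steps while making (5) nearly an equality.

Let $p_0$ be a unit eigenvector of $B_0$, with eigenvalue $\beta_*$. Let $p_1,\dots,p_N$ be unit vectors, where $N$ may be infinite. Define $B_{k+1}=U(B_k,p_k)$ and
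$$g_k=|p_{k+1}\cdot E_kp_k|\qquad(1\le k<N).$$

**Lemma 8:** For each $\theta\in(0,1)$ the following holds for all sufficiently small $\eta>0$. Suppose that $|p_0\cdot p_1|\ge1/2$, that $g_k>0$ and $\|E_kp_k\|\le\eta$ for $1\le k<N$, and that $g_{k+1}\le8g_k$ whenever both are defined. Then there are an $h$ and nonzero points $v_k$ with

$$\|v_{k+1}\|/\|v_k\|=(1-\theta)(1+O(\eta))\,g_k\qquad(1\le k<N),$$

where the implied constant is absolute, such that:

- if $\beta_*=1$, then $v_1,\dots,v_N$ are the initial iterates of a run from $B_0$;
- if $\beta_*\ne1$, then $v_0,\dots,v_N$ are, and $\|v_1\|/\|v_0\|$ exceeds a positive number depending only on $\beta_*$.

The starting point may be taken arbitrarily near $0$. For finite $N$, the set $X$ is a cell with at most $N+1$ facets.

*Proof:* The updates do not depend on the signs of the $p_k$. Choose the signs successively so that $p_0\cdot p_1\ge1/2$ and $p_{k+1}\cdot E_kp_k=g_k$. Take any $\lambda_1>0$, and for $k\ge1$ put
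$$\lambda_{k+1}=(1-\theta)g_k\lambda_k,\qquad v_k=\sum_{j=k}^N\lambda_jp_j.$$
For finite $N$ set $\lambda_{N+1}=0$. Since $g_k\le\eta$ and $g_{k+1}\le8g_k$,
$$\lambda_{k+1}\le\eta\lambda_k,\qquad\|v_k\|=(1+O(\eta))\lambda_k,\qquad\lambda_k\lambda_{k+2}\le8\lambda_{k+1}^2.$$
This gives the asserted ratios.

For $k\ge2$ the vector required by (11) is $\nu_k=\lambda_{k-1}E_{k-1}p_{k-1}-v_k$, whose norm is $O(\eta\lambda_{k-1})$. Moreover,
$$z_k:=\nu_k\cdot v_k=\lambda_{k-1}\lambda_kg_{k-1}+O(\eta\lambda_{k-1}\lambda_{k+1})-\|v_k\|^2=\Big(\frac\theta{1-\theta}+O(\eta)\Big)\lambda_k^2.$$
For $j>k$ we have $\nu_k\cdot v_j=O(\eta\lambda_{k-1}\lambda_{k+1})=O(\eta\lambda_k^2)$. For $1\le j<k$ we have $\nu_k\cdot v_j=O(\eta\lambda_{k-1}\lambda_j)=O(\eta\lambda_j^2)$.

If $\beta_*=1$, then $B_1=B_0$, and we let $J$ consist of the indices from $2$ to $N$. Otherwise we also put $1$ in $J$ and set
$$v_0=v_1+\frac{5\lambda_1}{\beta_*-1}\,p_0.$$
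In this case $\nu_1=5\lambda_1p_0-v_1$. Therefore $z_1:=\nu_1\cdot v_1\ge(3/2-O(\eta))\lambda_1^2$, while $\nu_1\cdot v_j=O(\eta\lambda_1^2)$ for $j>1$.

In either case, for small $\eta$,
$$z_k>0\quad\text{and}\quad\nu_k\cdot v_j\le\tfrac12(z_j+z_k)\qquad\text{for all }j,k\in J.$$
Define
$$h(v)=\max\Big\{0,\ \sup_{k\in J}\big(\nu_k\cdot v-\tfrac12z_k\big)\Big\}.$$
The $\nu_k$ are bounded, so $h$ is finite and convex, and $h\ge h(0)=0$. By the preceding inequalities, the $j$th affine function attains the maximum at $v_j$. Hence (11) holds at every step. Finally, $\lambda_1$ may be taken as small as we wish. ⊠

## 5. Local Convergence Rate

We can now prove Theorems 1 and 2. Part (a) of Theorem 1 follows from Lemmas 6 and 7 and the inequality of the arithmetic and geometric means.

*The upper bound in (b).* Fix $\theta\in(0,1)$. Call $k$ exceptional if $k=0$ or if one of $t_k,t_{k+1},t_{k+2}$ exceeds $\theta$. By (6), the number of exceptional indices is at most an integer $K$ depending only on $m$, $\kappa$ and $\theta$. Also by (6) and Lemma 6,
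$$\sum_{t_k\le\theta}t_k^2\le(1+\theta^2)(\Phi+CL\rho).$$
Sum (9) over the other indices, using $2t_kt_{k+1}\le t_k^2+t_{k+1}^2$. Their ratios add up to at most
$$S=(2+C\theta)(1+\theta^2)(\Phi+CL\rho)+CL\rho.$$

For $n>K$, set aside $K$ of the first $n$ ratios, including all the exceptional ones. The inequality of the means gives
$$W_n\le C^K\Big(\frac S{n-K}\Big)^{n-K}.$$
Hence $\limsup nW_n^{1/n}\le S$. Now let $\theta\to0$. Polyhedrality was used only to ensure that (1) has a solution.

*The lower bound in (b).* We may assume $\Phi>0$. Fix $\theta\in(0,1)$ with $m\theta<\Phi$, and for large $n$ put
$$\tau=(1-\theta)(\Phi-m\theta)/n.$$
The estimates below are for $n\to\infty$ with $\theta$ and $B_0$ fixed, and they are uniform in $k$.

Let $p_0$ be a unit eigenvector of $B_0$ whose eigenvalue minimizes $|\psi|$. Then $B_1p_0=p_0$, and the other $m-1$ eigenvalues are unchanged. Their values of $|\psi|$ add up to $\Phi$.

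We treat these eigenvalues one at a time. Suppose that $B_kp_{k-1}=p_{k-1}$. Let $\beta$ be the current value of the eigenvalue under treatment, with unit eigenvector $b\perp p_{k-1}$. If $|\psi(\beta)|<\theta$, pass to the next eigenvalue. Otherwise define

$$p_k=p_{k-1}\cos\varphi_k+b\sin\varphi_k,\qquad|\beta-1|\sin^2\varphi_k=\tau,\qquad0<\varphi_k<\pi/2,\tag{12}$$

and replace $(\beta,b)$ by the pair $(\beta',b')$ of Lemma 3.

Here $\theta/2\le|\beta-1|\le\kappa$. So $\varphi_k$ and $\|E_kp_k\|$ are $O(\sqrt\tau)$. By Lemma 3, each step lowers $|\psi(\beta)|$ by $\tau(1+O(\tau))$. The number of steps available is thus at least
$$\frac{\Phi-m\theta}{\tau(1+O(\tau))},$$
which exceeds $n+1$ for large $n$. We stop at $N=n+1$.

If steps $k$ and $k+1$ treat the same eigenvalue, then $\varphi_{k+1}/\varphi_k=1+o(1)$, and
$$g_k=|\beta-1|\sin\varphi_k\,\sin(\varphi_k+\varphi_{k+1})=2\tau(1+o(1)).$$
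At each of the fewer than $m$ changes of eigenvalue, the new eigenvector is orthogonal to $b$, and
$$g_k=|\beta-1|\sin^2\varphi_k\,\cos\varphi_{k+1}=\tau(1+o(1)).$$

So Lemma 8 applies with $\eta=O(\sqrt\tau)$. It gives a cell with at most $n+2$ facets and a run starting within $\rho$ of the solution. All but at most $m$ of the first $n$ ratios equal $2(1-\theta)\tau(1+o(1))$, and the others are at least $(1-\theta)\tau(1+o(1))$. Therefore
$$\liminf nW_n^{1/n}\ge2(1-\theta)^2(\Phi-m\theta).$$
Letting $\theta\to0$ completes the proof of Theorem 1. ⊠

*Proof of Theorem 2.* For a large integer $K$ put
$$\tau_k=2^{-K-k}+8\sum_{j\ge K}2^{-|k-j|}a_j.$$
Then $1/2\le\tau_{k+1}/\tau_k\le2$, and $\tau_k\ge8a_k$ for $k\ge K$. Also $\sum\tau_k\to0$ as $K\to\infty$.

Choose $p_0$ as before. Since $\Phi>0$, the matrix $B_1$ has an eigenvalue $\beta\ne1$. Apply (12) to this eigenvalue at every step, with $\tau_k$ in place of $\tau$. For large $K$, the quantity $|\psi(\beta)|$ never falls below half its first value. The numbers $\varphi_k$ and $\|E_kp_k\|$ are then uniformly small, and $\sin\varphi_{k+1}\le2\sin\varphi_k$. Hence
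$$\tau_k\le g_k=|\beta-1|\sin\varphi_k\,\sin(\varphi_k+\varphi_{k+1})\le3\tau_k.$$

Lemma 8 applies with $N=\infty$ and $\theta=1/2$, and it gives $\|v_{k+1}\|/\|v_k\|\ge\tau_k/4$ for $k\ge1$. Whether the run starts at $v_0$ or at $v_1$, its $k$th ratio is at least $\tau_k/8\ge a_k$ for $k\ge K$. ⊠

## 6. A Mixing of Four Secant Methods

On a line, either algorithm reduces to the secant method, which has R-order at least $(1+\sqrt5)/2$. We prove Theorem 3 by making the iterates visit the four edges of a cone in turn. Thus the passage from the faces to the cell, which preserves the order of Newton's method in [4], fails to preserve it here.

Choose $c_1$ with $\mu^3/(1+\mu^2)<c_1<\mu^3$, and put $c_2=c_1(\mu+\mu^{-1})-\mu^2$. Then $0<c_2<\mu^4$. The circulant matrix with first row $(1,c_1,c_2,c_1)$ has eigenvalues $1-c_2$ and $1+c_2\pm2c_1$. These are positive, because
$$1+c_2-2c_1=1-\mu^2+c_1(\mu+\mu^{-1}-2).$$
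So it is the Gram matrix of a basis $d_0,\dots,d_3$ of unit vectors. Extend the $d_k$ with period four. Let $X$ be the cone they generate, let $\pi$ be the projection to $X$, and put $Q_k=I-d_kd_k^T$. Constants in this section may depend on $\mu$, $c_1$ and $L$.

Define $b_k$ by
$$(b_k\cdot d_k,\ b_k\cdot d_{k+1},\ b_k\cdot d_{k+2},\ b_k\cdot d_{k+3})=(-\mu)^k\,(1,\ c_1-\mu,\ c_1/\mu,\ 0).$$
Put $F_k=-b_kb_k^T$ and $w_k=\mu^{-2k}F_kd_k$. The $w_k$ have period four.

**Lemma 9:** We have $F_{k+1}=Q_kF_kQ_k$, and $\|Q_{k-1}\cdots Q_j\|\le C\mu^{k-j}$ for $j<k$. Also $w_k\cdot d_{k+1}=\mu-c_1>0$, and $\pi(w)=(w\cdot d_{k+1})d_{k+1}$ for all $w$ near $w_k$.

*Proof:* Give $x\in d_{k-1}^\perp$ the coordinates $\xi_i=x\cdot d_{k+i}$ for $i=0,1,2$. In the corresponding coordinates on $d_k^\perp$, the vector $Q_kx$ is
$$(\xi_1-c_1\xi_0,\ \xi_2-c_2\xi_0,\ -c_1\xi_0).$$
This linear map has characteristic polynomial
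$$\lambda^3+c_1\lambda^2+c_2\lambda+c_1=(\lambda+\mu)\big(\lambda^2-(\mu-c_1)\lambda+c_1/\mu\big).$$
If the roots of the quadratic are real, they are positive with sum below $\mu$. Otherwise their squared modulus is $c_1/\mu<\mu^2$. So $-\mu$ is a simple dominant eigenvalue, which bounds the products. Its eigenvector is $(1,c_1-\mu,c_1/\mu)$, so $Q_kb_k=b_{k+1}$.

The inner products of $w_k$ with $d_k,\dots,d_{k+3}$ are $(-1,\ \mu-c_1,\ -c_1/\mu,\ 0)$. All entries of the Gram matrix are positive. Hence, for $w$ near $w_k$, the vector $w-(w\cdot d_{k+1})d_{k+1}$ is orthogonal to $d_{k+1}$ and has negative inner product with the other three generators. This identifies $\pi(w)$. ⊠

*Proof of Theorem 3.* For small $\delta>0$, consider the nonempty open set of pairs with $v_0$ interior to $X$, $B_0$ symmetric, and
$$\|v_0\|<\delta^2,\qquad\big\|v_0/\|v_0\|-d_0\big\|<\delta,\qquad\|E_0-\delta F_0\|<\delta^2.$$
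We show by induction that $v_k$ is a positive multiple of $d_k$ for $k\ge1$, and that

$$\|v_k\|\le\delta^2\mu^{4k},\qquad\|E_k-\delta F_k\|\le K\delta^2\mu^{2k}.\tag{13}$$

The constant $K\ge1$ is fixed below, and $\delta$ is then taken small. As long as $K\delta\le1$, the other constants do not depend on $K$.

Assume these statements through index $k$. Then $\|E_k\|=O(\delta\mu^{2k})$. By Lemma 4, both $r_k$ and $\|p_k-d_k\|$ are $O(\delta\mu^{2k})$. In particular $r_k\le\mu^4$, which gives the first part of (13) for $k+1$.

The optimality condition of (1) can be written
$$v_{k+1}=\pi\big(v_{k+1}-f(v_k)-B_ks_k\big)=\pi\big(-E_ks_k-(f(v_k)-v_k)\big).$$
The last argument equals $\delta\mu^{2k}\|v_k\|\,(w_k+O(K\delta))$. By Lemma 9, $v_{k+1}$ is a positive multiple of $d_{k+1}$, and

$$r_k=\delta\mu^{2k}\big(\mu-c_1+O(K\delta)\big).\tag{14}$$

By (3) and Lemma 4, $E_{j+1}=Q_jE_jQ_j+O(\delta^2\mu^{4j})$ for $j\le k$. Iterating this and using Lemma 9,
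$$\|E_{k+1}-\delta F_{k+1}\|\le C\delta^2\Big(\mu^{2(k+1)}+\sum_{j=0}^k\mu^{2(k-j)}\mu^{4j}\Big)\le C'\delta^2\mu^{2(k+1)}.$$
Taking $K=\max(1,C')$ closes the induction.

Multiplying the ratios (14) gives $\|v_k\|=\mu^{k^2+O(k)}$. The union of the above open sets over all small $\delta$ has $(0,I)$ in its closure. ⊠

For $f(v)=v$, take the $d_i$ as coordinate axes. The example is then the minimization of a strictly convex quadratic function of four nonnegative variables, which Eaves's algorithm solves in one step.
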